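\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[top=4cm, bottom=4cm, left=3cm, right=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ut}{\underline{t}}
\newcommand{\step}[1]{\medskip\noindent{\bf\underline{Step #1}}\ }

\numberwithin{equation}{section}

\newtheorem{rem}{Remark}[section]
\newtheorem{thm}[rem]{Theorem}
\newtheorem{lem}[rem]{Lemma}
\newtheorem{prop}[rem]{Proposition}
\newtheorem{assu}[rem]{Assumption}
\newtheorem{claim}[rem]{Claim}

\begin{document}

\title{Adam-like Algorithm with Smooth Clipping Can Miss Global Minima: A Counterexample and a Corrected Bound Based on Reflection Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The main theorem of Suzuki (arXiv:2312.02182) states that a noisy Adam-type algorithm has excess risk of order $\eta^{1/4} + n^{-1/2} + e^{-ct} + \beta^{-1}\log(\beta+1)$ on regularized non-convex losses, where $\eta$ is the learning rate, $n$ the sample size, $t$ the time and $\beta$ the inverse temperature.
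We show that this statement is false, so it cannot be proved at full strength.
For every admissible choice of Adam's parameters, we construct a smooth one-dimensional loss and a convex regularizer for which the limiting excess risk does not vanish as $\beta \to \infty$.
We also give a short, self-contained proof of a corrected theorem.
It requires an upper bound on $\eta$ and contains an additional bias term, neither of which can be dropped, and it improves $\eta^{1/4}$ to $\eta^{1/2}$.
In the proof, one finite-dimensional coupling estimate replaces the ergodic theory of functional stochastic differential equations (SDEs).
\end{abstract}

\section{Introduction}

Adding Gaussian noise to gradient descent is one of the few ways to obtain global guarantees in non-convex learning.
The standard example is stochastic gradient Langevin dynamics (SGLD), whose full-batch form for an objective $F$ is
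\begin{align*}
	x_{k+1} = x_k - \eta \nabla F(x_k) + \sqrt{2\eta/\beta}\, \epsilon_k
\end{align*}
with independent standard normal vectors $\epsilon_k$.
For smooth and dissipative losses, its excess risk splits into two parts \cite{Ragi, SuzukiARC}.
One part vanishes as the learning rate $\eta$ decreases and the sample size $n$ and the time $k\eta$ grow.
The other is the excess risk of the Gibbs measure proportional to $e^{-\beta F}$, and is of order $\beta^{-1}\log(\beta+1)$.

Adam \cite{Kingma} replaces the gradient by a moving average of past gradients, divided by the square root of a moving average of their squares.
Theorem 2.4 of Suzuki \cite{Suzuki} asserts that a version of Adam with noise and a confining drift obeys a bound of the same shape as SGLD.
Its proof works on a space of trajectories and extends the ergodic theory of \cite{HMS, Bao}.
We know of no other proof of this assertion and of no earlier refutation.

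Several works indicate, however, that memory and normalization change the limiting distribution.
Gadat, Panloup and Pellegrini \cite{GPP} studied diffusions driven by an unnormalized average of past gradients.
Their invariant law has no closed form in general, and concentration at the global minimizer was obtained in dimension one under additional conditions.
Rensmeyer and Niggemann \cite{RN} computed one-dimensional stationary densities of several adaptive Langevin samplers, in a limit in which the memory disappears, and found that they differ from the Gibbs density.
Exponential ergodicity of a different stochastic model of Adam was proved by Nystr\"om \cite{Nystrom}.
These results do not decide the assertion of \cite{Suzuki}, in which both memory and normalization are present.

In this paper, we show that the assertion is false.
Normalization bounds the drift by a constant that does not depend on the loss.
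A narrow well is therefore easy to leave however deep it is, and at low temperature the algorithm prefers a wide well with a higher bottom.

We then prove a corrected theorem by a much shorter argument than that of \cite{Suzuki}.
The two moving averages stay in a compact box.
Hence, in continuous time, the parameter and these averages form a finite-dimensional Markov process with Lyapunov function $|x|^2$.
A single perturbation estimate for such processes controls the convergence in time, the discretization error, the sampling error and the distance to the Gibbs measure.

The method behind this estimate is known.
It is the reflection coupling \cite{LR} with a concave distance \cite{Eberle}, multiplied by a Lyapunov function \cite{HMS, EGZ}.
The closest results are Theorem 2 of Zimmer \cite{Zimmer}, from which we take the idea of giving the noiseless coordinates a large weight, and Proposition 4.1 of \cite{SuzukiARC}, which compares Langevin dynamics with different drifts.
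We prove the version we need in full, and use no result of \cite{Suzuki}.

Section \ref{SEC_Main} states the counterexample and the corrected theorem.
Section \ref{SEC_Strategy} derives both from the perturbation estimate and three propositions, and Section \ref{SEC_Future} discusses what remains open.
The appendices contain the remaining proofs.

\section{Main Result}
\label{SEC_Main}

We work in the setting of \cite{Suzuki}, and write $|\cdot|$ for the Euclidean norm.
A $C^1$-function $F$ on $\R^d$ is $M$-smooth if $\nabla F$ is $M$-Lipschitz, and $(m,b)$-dissipative if $\langle \nabla F(x), x\rangle \geq m|x|^2 - b$ for all $x$.
Let $\ell : \R^d \times \mathcal{Z} \to \R$ be a measurable loss and let $z_1, \dots, z_n$ be independent samples from a distribution $\mathcal{D}$ on $\mathcal{Z}$.
Put $L_n = \frac{1}{n}\sum_{i=1}^n \ell(\cdot; z_i)$ and $L = E_{z \sim \mathcal{D}}[\ell(\cdot; z)]$.
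The constants $A, M, m, b$ below are positive.

\begin{assu}
	\label{Assum_Loss}
	Each $\ell(\cdot; z)$ is $M$-smooth with $|\nabla \ell(\cdot; z)| \leq A$, and $\sup_z |\ell(0; z)| < \infty$.
\end{assu}

\begin{assu}
	\label{Assum_Reg}
	The regularizer $R : \R^d \to \R$ is $M$-smooth and $(m,b)$-dissipative. If $\nabla R(x) \neq 0$, then $\nabla \ell(x; z) = 0$ for all $z$.
\end{assu}

Fix $c_1, c_2, \varepsilon, r > 0$.
Let $\mathcal{C}_r$ consist of the paths $\xi : (-\infty, 0] \to \R^d$ with $\|\xi\|_r = \sup_{s \leq 0} e^{rs}|\xi(s)| < \infty$, and set
\begin{align}
	\label{EQ_H}
	H_F^{(\eta)}(\xi)
	= - \frac{(1 - e^{-c_1\eta}) \sum_{j \leq 0} e^{c_1 j\eta} \nabla F(\xi(j\eta))}
	{\sqrt{\varepsilon + (1 - e^{-c_2\eta}) \sum_{j \leq 0} e^{c_2 j\eta} |\nabla F(\xi(j\eta))|^2}}.
\end{align}
Write $\ut = \lfloor t/\eta \rfloor \eta$, $X_t = X(t + \cdot)$ and $\sigma = \sqrt{2/\beta}$.
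The algorithm $X^{(\eta,\xi,F)}$ is the solution of
\begin{align}
	\label{EQ_Algorithm}
	dX(t) = \{ H_F^{(\eta)}(X_{\ut}) - \nabla R(X(\ut)) \}\, dt + \sigma\, dW(t), \qquad X_0 = \xi,
\end{align}
where $W$ is a $d$-dimensional Brownian motion independent of the samples.
The objective is
\begin{align*}
	G = L + \varepsilon^{1/2} R,
\end{align*}
and $w^*$ denotes its minimizer.
The constants implied by $O_\alpha(\cdot)$ (upper bounds) and $\Omega_\alpha(\cdot)$ (positive lower bounds) depend only on the subscripts.
Throughout, $\alpha = (c_1, c_2, \varepsilon, |\nabla R(0)|, A, m, b, M, r, d)$, and $\mu(\Phi)$ stands for $\int \Phi\, d\mu$.
The statement in question is the following.

\begin{claim}[Theorem 2.4 in \cite{Suzuki}]
	\label{Claim_Original}
	Let Assumptions \ref{Assum_Loss} and \ref{Assum_Reg} hold, and let $2c_1 > c_2$, $r < \min\{c_1, c_2, m/3\}$ and $\beta \geq 2/m$.
	For some $t_0 = O_{\alpha,\beta}(1)$ and $c = \Omega_{\alpha,\beta}(1)$, all $0 < \eta \leq 1$ and $k \geq t_0/\eta$ satisfy
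	\begin{align*}
		E[G(X^{(\eta,\xi,L_n)}(k\eta))] - \min G
		&\leq O_{\alpha,\beta}\Big( (1 + \|\xi\|_r^{5/2}) \big(\eta^{1/4} + n^{-1/2} + e^{-ck\eta}(R(w^*) + 1)\big) \Big) \\
		&\quad + O_\alpha\left( \frac{R(w^*) + \log(\beta+1)}{\beta} \right).
	\end{align*}
\end{claim}

Our first result refutes it.

\begin{thm}
	\label{Thm_Counter}
	Let $d = 1$ and let $c_1, c_2, \varepsilon > 0$ be arbitrary with $2c_1 > c_2$.
	There are a compactly supported smooth function $F$ and a convex function $R \geq 0$ with the following properties.
	Assumptions \ref{Assum_Loss} and \ref{Assum_Reg} hold with $\ell(\cdot; z) = F$, the minimizer $w^*$ of $G$ is unique, $R(w^*) = 0$, and for all sufficiently large $\beta$ and all $\xi$ and $n$,
	\begin{align}
		\label{EQ_Counter}
		\liminf_{\eta \to 0}\, \liminf_{k \to \infty}\, E[G(X^{(\eta,\xi,L_n)}(k\eta))] - \min G \geq 1 - 4e^{-\beta}.
	\end{align}
	In particular, Claim \ref{Claim_Original} is false, even if it is restricted to small $\eta$.
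\end{thm}

\begin{rem}
	\label{Rem_Step}
	The range $0 < \eta \leq 1$ is a second, more elementary defect.
	For $d = 1$, $\ell = 0$, $R(x) = 3x^2/2$ and $\eta = 1$, the algorithm is $X(k+1) = -2X(k) + \sigma\{W(k+1) - W(k)\}$, so $E[G(X(k))] \to \infty$.
\end{rem}

For the corrected statement, we need constants that describe the objective without reference to the parameters of the algorithm.
Put $\tilde{R} = \varepsilon^{1/2} R$, so that $G = L + \tilde{R}$.
Let $\tilde{m}, \tilde{b}, \tilde{M}$ be any constants with which the pair $(\ell, \tilde{R})$ satisfies Assumptions \ref{Assum_Loss} and \ref{Assum_Reg}, and set
\begin{align*}
	\tilde{\alpha} = (|\nabla \tilde{R}(0)|, A, \tilde{m}, \tilde{b}, \tilde{M}, d), \qquad
	\gamma = \varepsilon^{-1/2}\beta, \qquad
	\eta_0 = \min\left\{1, \frac{m}{2M^2}\right\}.
\end{align*}

\begin{thm}
	\label{Thm_Corrected}
	Let Assumptions \ref{Assum_Loss} and \ref{Assum_Reg} hold and let $c_1, c_2, \varepsilon, \beta > 0$.
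	There are $c = \Omega_{\alpha,\beta}(1)$ and a probability measure $\mu$ on $\R^d$, independent of $\xi$, $\eta$, $n$ and $k$, such that
	\begin{align}
		\label{EQ_Corrected_1}
		\left| E[G(X^{(\eta,\xi,L_n)}(k\eta))] - \mu(G) \right|
		\leq O_{\alpha,\beta}\left( (1 + |\xi(0)|^{5/2}) (\eta^{1/2} + n^{-1/2} + e^{-ck\eta}) \right)
	\end{align}
	for all $0 < \eta \leq \eta_0$ and $k \geq 0$.
	If $\gamma \geq 2/\tilde{m}$, then moreover
	\begin{align}
		\label{EQ_Corrected_2}
		\mu(G) - \min G
		\leq O_{\tilde{\alpha}}\left( \frac{\log(\gamma+1)}{\gamma} \right)
		+ O_{\tilde{\alpha},\gamma}\left( c_1^{-1/2}\varepsilon^{-1/4} + \varepsilon^{-1} \right).
	\end{align}
\end{thm}

One may always take $(\tilde{m}, \tilde{b}, \tilde{M}) = (\varepsilon^{1/2}m, \varepsilon^{1/2}b, \max\{1, \varepsilon^{1/2}\}M)$.
Then the condition on $\gamma$ becomes $\beta \geq 2/m$, and the first term in (\ref{EQ_Corrected_2}) is $O_\alpha(\beta^{-1}\log(\beta+1))$.
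Thus Theorem \ref{Thm_Corrected} falls short of Claim \ref{Claim_Original} in two respects: the restriction $\eta \leq \eta_0$ and the last term of (\ref{EQ_Corrected_2}).
By Remark \ref{Rem_Step} and Theorem \ref{Thm_Counter}, neither can be dropped.
On the other hand, the order in $\eta$ is better, and we need neither $t_0$ nor the conditions on $c_1$, $c_2$ and $r$.

\begin{rem}
	The algorithm does reach any prescribed accuracy if $\varepsilon$ is also tuned.
	Fix $\ell$, $\tilde{R}$, $c_1$ and $c_2$, and hence $G$ and $\tilde{\alpha}$.
	Choose first $\gamma$ and then $\varepsilon$ so large that (\ref{EQ_Corrected_2}) is small.
	Run (\ref{EQ_Algorithm}) with $R = \varepsilon^{-1/2}\tilde{R}$ and $\beta = \varepsilon^{1/2}\gamma$, and choose $\eta$, $n$ and $k$ so that (\ref{EQ_Corrected_1}) is small.
\end{rem}

\begin{rem}
	The decisive gap in \cite{Suzuki} is in Appendix D.4.
	There, ergodicity is used to conclude that the mean square difference between the Adam drift and a multiple of the current gradient decays exponentially in time.
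	Ergodicity shows only that the quantities bounding this difference approach their stationary means, which need not be zero.
\end{rem}

\section{Proof Strategy of Theorems \ref{Thm_Counter} and \ref{Thm_Corrected}}
\label{SEC_Strategy}

We begin with the general estimate.
Let $U : \R^d \to \R$ be $M$-smooth and $(m,b)$-dissipative, and let $K \geq 1$.
Let $\Y \subset \R^q$ be a product of compact intervals with diameter at most $K$, and let $\Lambda$ be a $q \times q$ diagonal matrix with diagonal entries in $[K^{-1}, K]$.
Let $g : \R^d \to \Y$ and $h : \Y \to \R^d$ be $K$-Lipschitz with $|h| \leq K$.
Consider
\begin{align}
	\label{EQ_System}
	dX = \{ h(Y) - \nabla U(X) \}\, dt + \sigma\, dW, \qquad
	dY = \Lambda \{ g(X) - Y \}\, dt.
\end{align}
Each coordinate of $Y(t)$ is an average of the corresponding coordinates of $Y(0)$ and of values of $g$, so (\ref{EQ_System}) defines a Markov process on $\R^d \times \Y$.
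By a perturbation of (\ref{EQ_System}) we mean a continuous adapted process $(\hat{X}, \hat{Y})$ in $\R^d \times \Y$ such that
\begin{align}
	\label{EQ_Perturbed}
	d\hat{X} = \{ h(\hat{Y}) - \nabla U(\hat{X}) + \varDelta_1 \}\, dt + \sigma\, d\hat{W}, \qquad
	d\hat{Y} = \Lambda \{ g(\hat{X}) - \hat{Y} \}\, dt + \varDelta_2\, dt
\end{align}
for a Brownian motion $\hat{W}$ of the underlying filtration and a progressively measurable error $\varDelta = (\varDelta_1, \varDelta_2)$.
A perturbation need not be Markov.
Put $\alpha_0 = (|\nabla U(0)|, K, m, b, M, d)$.

\begin{thm}
	\label{Thm_General}
	Equation (\ref{EQ_System}) has a stationary solution with $E[|X(0)|^4] < \infty$.
	Let $\mu$ be the law of $X(0)$ for any such solution.
	There are $c = \Omega_{\alpha_0,\beta}(1)$ and $C = O_{\alpha_0,\beta}(1)$ such that
	\begin{align*}
		\big| E[\Phi(\hat{X}(t))] - \mu(\Phi) \big|
		\leq C \Big( 1 + \sup_{s \geq 0} \|\hat{X}(s)\|_{L^4}^2 \Big) \Big( e^{-ct} + \sup_{s \geq 0} \|\varDelta(s)\|_{L^2} \Big)
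	\end{align*}
	for every perturbation (\ref{EQ_Perturbed}), every $t \geq 0$ and every $C^1$-function $\Phi$ with $|\nabla \Phi(x)| \leq 1 + |x|$.
\end{thm}

The proof is in Appendix \ref{SEC_General}.
Taking $\varDelta = 0$ shows that $\mu$ does not depend on the choice of the stationary solution.

From now on, Assumptions \ref{Assum_Loss} and \ref{Assum_Reg} are in force.
Write $Y = (u, v) \in \R^d \times \R$ and $g_F = (\nabla F, |\nabla F|^2)$.
The measure $\mu$ in Theorem \ref{Thm_Corrected} is the one given by Theorem \ref{Thm_General} for
\begin{align}
	\label{EQ_Adam_Data}
	\begin{gathered}
		U = R, \qquad g = g_L, \qquad h(u,v) = -\frac{u}{\sqrt{\varepsilon + v}}, \\
		\Lambda = \mathrm{diag}(c_1, \dots, c_1, c_2), \qquad \Y = [-A, A]^d \times [0, A^2].
	\end{gathered}
\end{align}
These data satisfy the conditions above with $K = O_\alpha(1)$.
The algorithm is a perturbation of this system, and a single error term covers both discretization and sampling.

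\begin{prop}
	\label{Prop_Algorithm}
	Let $0 < \eta \leq \eta_0$ and $\mathcal{E}_n = \sup_x |\nabla L_n(x) - \nabla L(x)|$.
	For fixed samples, $\hat{X} = X^{(\eta,\xi,L_n)}$ is the first component of a perturbation of (\ref{EQ_System}) with data (\ref{EQ_Adam_Data}), and
	\begin{align*}
		\sup_{s \geq 0} \|\hat{X}(s)\|_{L^4} \leq O_{\alpha,\beta}(1 + |\xi(0)|), \qquad
		\sup_{s \geq 0} \|\varDelta(s)\|_{L^2} \leq O_{\alpha,\beta}(\eta^{1/2} + \eta|\xi(0)| + \mathcal{E}_n).
	\end{align*}
	Furthermore, $E[\mathcal{E}_n] \leq O_\alpha(n^{-1/2})$.
\end{prop}

After a change of time, the stationary solution is in turn a perturbation of the Langevin diffusion for $G$.
A second application of Theorem \ref{Thm_General} gives the first bound below. The second bound is standard.

\begin{prop}
	\label{Prop_Gibbs}
	Let $\gamma \geq 2/\tilde{m}$ and let $\nu$ be the probability measure with density proportional to $e^{-\gamma G}$. Then
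	\begin{align*}
		|\mu(G) - \nu(G)| \leq O_{\tilde{\alpha},\gamma}\big( c_1^{-1/2}\varepsilon^{-1/4} + \varepsilon^{-1} \big), \qquad
		\nu(G) - \min G \leq O_{\tilde{\alpha}}\left( \frac{\log(\gamma+1)}{\gamma} \right).
	\end{align*}
\end{prop}

The counterexample is a long slope followed by a narrow pit.
Let $d = 1$ and $D \geq 3$.
Take a smooth function $F$ supported in $[0, D+1]$ such that
\begin{align}
	\label{EQ_Example}
	F \geq 0 \text{ on } [0,1], \qquad F(x) = x \text{ on } [1, D], \qquad |F'| \leq 2D, \qquad \min F = -1,
\end{align}
with the minimum attained at a single point $w^* \in (D, D+1)$.
Such a function exists because the variation required on $[D, D+1]$ is only slightly more than $D + 2 < 2D$.
Let $\ell(\cdot; z) = F$ and
\begin{align*}
	R(x) = \tfrac{1}{2}\, \mathrm{dist}(x, [0, D+1])^2.
\end{align*}
The function $R$ is convex, $1$-smooth and $(1/2, (D+1)^2/2)$-dissipative, and $F' = 0$ wherever $R' \neq 0$.
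Hence both assumptions hold, with $A = 2D$ and $M = \max\{1, \sup|F''|\}$.

\begin{prop}
	\label{Prop_Example}
	Let $2c_1 > c_2$.
	If $D$ is large enough in terms of $c_1$, $c_2$ and $\varepsilon$, then in this example $\mu([D, \infty)) \leq 4e^{-\beta}$ for all sufficiently large $\beta$.
\end{prop}

The three propositions are proved in Appendix \ref{SEC_Proofs}. They combine as follows.

\begin{proof}[Proof of Theorem \ref{Thm_Corrected}]
	We have $|\nabla G(x)| \leq O_\alpha(1 + |x|)$.
	Apply Theorem \ref{Thm_General} and Proposition \ref{Prop_Algorithm} for fixed samples, and then average over the samples.
	This bounds the left side of (\ref{EQ_Corrected_1}) by
	\begin{align*}
		O_{\alpha,\beta}\left( (1 + |\xi(0)|^2) (e^{-ck\eta} + \eta^{1/2} + \eta|\xi(0)| + n^{-1/2}) \right).
	\end{align*}
	It is also at most $O_{\alpha,\beta}(1 + |\xi(0)|^2)$, by $|G(x) - G(0)| \leq O_\alpha(1 + |x|^2)$ and the moment bounds in Proposition \ref{Prop_Algorithm} and Lemma \ref{Lem_Moment}.
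	We may therefore replace $\eta|\xi(0)|$ by $\min\{1, \eta|\xi(0)|\} \leq \eta^{1/2}|\xi(0)|^{1/2}$, which gives (\ref{EQ_Corrected_1}).
	Adding the two bounds of Proposition \ref{Prop_Gibbs} gives (\ref{EQ_Corrected_2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm_Counter}]
	Fix $D$ as in Proposition \ref{Prop_Example}.
	The unique minimizer of $G$ is $w^*$, with $G(w^*) = -1$ and $R(w^*) = 0$.
	Since $G \geq 0$ on $(-\infty, D]$, for large $\beta$ we have
	\begin{align*}
		\mu(G) - \min G \geq \mu((-\infty, D)) \geq 1 - 4e^{-\beta}.
	\end{align*}
	Here $L_n = L = F$, so the algorithm does not depend on $n$.
	Letting $n \to \infty$, $k \to \infty$ and $\eta \to 0$ in (\ref{EQ_Corrected_1}), in this order, gives (\ref{EQ_Counter}).

	The hypotheses of Claim \ref{Claim_Original} hold for $r < \min\{c_1, c_2, 1/6\}$ and $\beta \geq 4$.
	Taking the same limits there would give $1 - 4e^{-\beta} \leq O_\alpha(\beta^{-1}\log(\beta+1))$.
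	Since $\alpha$ does not depend on $\beta$, this fails for large $\beta$.
\end{proof}

\section{Future Works}
\label{SEC_Future}

We have shown that the risk of (\ref{EQ_Algorithm}) approaches $\mu(G)$ at least as fast as stated in \cite{Suzuki}, but that $\mu(G)$ need not approach $\min G$ as $\beta \to \infty$.
Our bound on the bias is small when $\varepsilon$ is large.
In that regime the algorithm is close to SGLD, so Theorem \ref{Thm_Corrected} shows no advantage of adaptivity.
We also do not claim that the order of the bias term is optimal.
It remains to determine, for fixed $c_1$, $c_2$ and $\varepsilon$, which local minimizers $\mu$ selects at low temperature, and for which losses they are global.
The large deviation approach of \cite{GPP} is a natural starting point.

\appendix

\section{Results on Perturbed SDEs}
\label{SEC_General}

In this section, $C$ denotes a constant of size $O_{\alpha_0,\beta}(1)$ that may change from line to line.

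\subsection{Moment bounds}

\begin{lem}
	\label{Lem_Moment}
	Let $U$ be $M$-smooth and $(m,b)$-dissipative, and let $H$ be a progressively measurable process with $|H| \leq K$.
	\begin{enumerate}
		\item If $dX = \{H - \nabla U(X)\}\, dt + \sigma\, dW$, then $E[|X(t)|^4] \leq e^{-mt} E[|X(0)|^4] + C$.
		In particular, if $X$ is stationary with finite fourth moment, then $\|X(0)\|_{L^4} \leq C$.
		\item If $dX(t) = \{H(\ut) - \nabla U(X(\ut))\}\, dt + \sigma\, dW(t)$, $X(0) = x_0 \in \R^d$ and $0 < \eta \leq \eta_0$, then for all $t \geq 0$,
		\begin{align*}
			\|X(t)\|_{L^4} \leq C(1 + |x_0|), \qquad \|X(t) - X(\ut)\|_{L^4} \leq C(\eta^{1/2} + \eta|x_0|).
		\end{align*}
	\end{enumerate}
\end{lem}

\begin{proof}
	In the first case, the drift of $|X|^4$ is at most $-4m|X|^4 + 4K|X|^3 + C|X|^2 \leq -m|X|^4 + C$.
	The bound follows from It\^o's formula for $e^{mt}|X|^4$, localization and Fatou's lemma.
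	For stationary $X$, let $t \to \infty$.

	In the second case, put $x_k = X(k\eta)$ and $\bar{x}_k = x_k + \eta\{H(k\eta) - \nabla U(x_k)\}$.
	Since $2M^2\eta \leq m$ and $\eta \leq 1$,
	\begin{align*}
		|\bar{x}_k|^2
		\leq |x_k|^2 + 2\eta(K|x_k| - m|x_k|^2 + b) + \eta^2(2M^2|x_k|^2 + C)
		\leq (1 - m\eta/2)|x_k|^2 + C\eta.
	\end{align*}
	Smoothness and dissipativity force $m \leq M$, so $m\eta \leq 1/2$.
	Given the past, $x_{k+1}$ is normal with mean $\bar{x}_k$ and covariance $\sigma^2\eta I$.
	The conditional mean of $|x_{k+1}|^4$ is therefore
	\begin{align*}
		|\bar{x}_k|^4 + (2d+4)\sigma^2\eta|\bar{x}_k|^2 + d(d+2)\sigma^4\eta^2
		&\leq (1 - m\eta/2)|x_k|^4 + C\eta(1 + |x_k|^2) \\
		&\leq (1 - m\eta/4)|x_k|^4 + C\eta.
	\end{align*}
	Iterating gives $E[|x_k|^4] \leq |x_0|^4 + C$.
	Both bounds now follow from $|X(t) - X(\ut)| \leq C\eta(1 + |X(\ut)|) + \sigma|W(t) - W(\ut)|$.
\end{proof}

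\subsection{Proof of Theorem \ref{Thm_General}}

\step{1} Existence of a stationary solution.
\medskip

\noindent The coefficients of (\ref{EQ_System}) are Lipschitz, so its semigroup is Feller.
Start the solution at any point.
By Lemma \ref{Lem_Moment}, the time averages of its laws have bounded fourth moments, and so they are tight.
By the Krylov--Bogoliubov theorem, each of their weak limit points is invariant, and it has a finite fourth moment by Fatou's lemma.
Now fix any stationary solution with finite fourth moment.
Lemma \ref{Lem_Moment} gives $\|X(t)\|_{L^4} \leq C$.
We may assume that both suprema in the theorem are finite.

\step{2} The coupling.
\medskip

\noindent Fix $\delta > 0$ and a Lipschitz function $\theta : \R^d \to [0, \pi]$ with $\theta(z) = 0$ for $|z| \leq \delta/2$ and $\theta(z) = \pi$ for $|z| \geq \delta$.
Let $\ee(z) = z/|z|$ and $\ee(0) = 0$.
Enlarge the probability space of (\ref{EQ_Perturbed}) by an independent real Brownian motion $B$ and an independent initial value $(X(0), Y(0))$ with the stationary law.
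Solve (\ref{EQ_System}) with
\begin{align*}
	dW = d\hat{W} + \ee\, dN, \qquad dN = (\cos\theta - 1)\langle \ee, d\hat{W} \rangle + \sin\theta\, dB,
\end{align*}
where $\theta$ and $\ee$ are evaluated at $Z = X - \hat{X}$.
This is an SDE for $(X, Y)$ with random, uniformly Lipschitz coefficients, so it has a unique solution.
Since $(I + (\cos\theta - 1)\ee\ee^\top)^2 + \sin^2\theta\, \ee\ee^\top = I$, L\'evy's characterization shows that $W$ is a Brownian motion.
Hence $X(t)$ has law $\mu$ for every $t$.
With $\chi = 2(1 - \cos\theta)$, we have
\begin{align}
	\label{EQ_Brackets}
	d\langle N \rangle = \chi\, dt, \qquad
	d\langle N, W \rangle = \tfrac{1}{2}\chi \ee\, dt, \qquad
	d\langle N, \hat{W} \rangle = -\tfrac{1}{2}\chi \ee\, dt.
\end{align}

\step{3} The distance and the Lyapunov function.
\medskip

\noindent Put
\begin{align*}
	\rho = |Z| + 2K^2|Y - \hat{Y}|, \qquad V = |X|^2 + |\hat{X}|^2.
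\end{align*}
The martingale part of $dZ$ is $\sigma\ee\, dN$.
In It\^o's formula for $(|Z|^2 + a)^{1/2}$, the second-order term is $\frac{1}{2}\sigma^2\chi a(|Z|^2 + a)^{-3/2}dt$.
It tends to zero uniformly as $a \downarrow 0$, because $\chi = 0$ for $|Z| \leq \delta/2$.
Thus $d|Z|$ has martingale part $\sigma\, dN$ and drift at most $K|Y - \hat{Y}| + M|Z| + |\varDelta_1|$.
The function $|Y - \hat{Y}|$ is absolutely continuous, with derivative at most $-K^{-1}|Y - \hat{Y}| + K^2|Z| + |\varDelta_2|$.
Adding these bounds, and using dissipativity for $V$, we obtain
\begin{align*}
	d\rho &\leq \{ -\kappa\rho + C_1|Z| + C_1|\varDelta| \}\, dt + \sigma\, dN, \\
	dV &\leq \{ C_2 - mV + 2|\hat{X}||\varDelta| \}\, dt + 2\sigma\langle X, dW \rangle + 2\sigma\langle \hat{X}, d\hat{W} \rangle,
\end{align*}
where $\kappa = 1/(2K)$, the constants $C_1, C_2 > 0$ are $O_{\alpha_0,\beta}(1)$, and the inequalities concern only the drifts.
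By (\ref{EQ_Brackets}), $d\langle \rho \rangle = \sigma^2\chi\, dt$ and $d\langle \rho, V \rangle = \sigma^2\chi|Z|\, dt$.

\step{4} Contraction.
\medskip

\noindent Let $\V = V_0 + V$, with a constant $V_0 \geq 1$ chosen below, and let
\begin{align*}
	f(x) = \int_0^x e^{-\lambda y^2/2}\, dy, \qquad \lambda = 2 + \frac{C_1}{2\sigma^2}.
\end{align*}
On $[0, \infty)$, we have $f \leq C$, $0 < f' \leq 1$ and $f''(x) = -\lambda x f'(x)$.
In It\^o's formula for $f(\rho)\V$, the second-order terms add up to
\begin{align*}
	\sigma^2\chi f'(\rho) \Big( -\frac{\lambda}{2}\rho\V + |Z| \Big)
	\leq -\frac{C_1}{4}\chi\rho f'(\rho)\V,
\end{align*}
since $|Z| \leq \rho\V$.
Moreover, $|Z| - \chi\rho/4 \leq \delta$, since $\chi = 4$ when $|Z| \geq \delta$.
Using also $2|\hat{X}| \leq \V$, we see that the drift of $f(\rho)\V$ is at most
\begin{align}
	\label{EQ_Drift}
	-\kappa\rho f'(\rho)\V + (C_2 - mV) f(\rho) + C(\delta + |\varDelta|)\V.
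\end{align}
Set $V_* = 2C_2/m$, $\kappa_* = \kappa f'(\sqrt{2V_*} + 2K^3)$ and $V_0 = \max\{1, 2C_2/\kappa_*\}$.
If $V \leq V_*$, then $\rho \leq \sqrt{2V_*} + 2K^3$.
As $f(\rho) \leq \rho$, the first two terms of (\ref{EQ_Drift}) then add up to at most
\begin{align*}
	(-\kappa_*\V + C_2) f(\rho) \leq -\frac{\kappa_*}{2} f(\rho)\V.
\end{align*}
If $V > V_*$, they add up to at most
\begin{align*}
	-\frac{m}{2} V f(\rho) \leq -\frac{mV_*}{2(V_0 + V_*)} f(\rho)\V.
\end{align*}
In both cases they are bounded by $-c f(\rho)\V$ with $c = \Omega_{\alpha_0,\beta}(1)$.
Applying It\^o's formula to $e^{ct} f(\rho)\V$, followed by localization, Fatou's lemma and the Cauchy--Schwarz inequality, we obtain
\begin{align}
	\label{EQ_Contraction}
	E[f(\rho(t))\V(t)]
	\leq C \sup_{s \geq 0} \|\V(s)\|_{L^2} \Big( e^{-ct} + \delta + \sup_{s \geq 0} \|\varDelta(s)\|_{L^2} \Big).
\end{align}

\step{5} Conclusion.
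\medskip

\noindent Concavity gives $f(\rho) \geq f(1)\min\{1, |Z|\}$. Hence
\begin{align*}
	|\Phi(X) - \Phi(\hat{X})|
	\leq (1 + |X| + |\hat{X}|)|Z|
	\leq (1 + |X| + |\hat{X}|)^2 \min\{1, |Z|\}
	\leq \frac{3}{f(1)} f(\rho)\V.
\end{align*}
By Step 1, $\|\V(s)\|_{L^2} \leq C(1 + \|\hat{X}(s)\|_{L^4}^2)$.
Neither the constants nor the laws of $X(t)$ and $\hat{X}(t)$ depend on $\delta$.
Taking expectations, using (\ref{EQ_Contraction}) and letting $\delta \to 0$ proves the theorem.
\qed

\section{Proofs of Propositions in Section \ref{SEC_Strategy}}
\label{SEC_Proofs}

\subsection{Proof of Proposition \ref{Prop_Algorithm}}

Fix the samples. With $\hat{X} = \xi$ on $(-\infty, 0]$, define
\begin{align*}
	\hat{Y}(t) = \int_{-\infty}^t \Lambda e^{-(t-s)\Lambda} g_{L_n}(\hat{X}(\underline{s}))\, ds \in \Y.
\end{align*}
Integrating over each step gives
\begin{align*}
	\hat{Y}(\ut + \eta) = (I - e^{-\eta\Lambda}) \sum_{j \leq 0} e^{j\eta\Lambda} g_{L_n}(\hat{X}(\ut + j\eta)).
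\end{align*}
This vector is known at time $\ut$, and $H_{L_n}^{(\eta)}(\hat{X}_{\ut}) = h(\hat{Y}(\ut + \eta))$ by (\ref{EQ_H}).
So (\ref{EQ_Perturbed}) holds with
\begin{align*}
	\varDelta_1(t) &= h(\hat{Y}(\ut + \eta)) - h(\hat{Y}(t)) + \nabla R(\hat{X}(t)) - \nabla R(\hat{X}(\ut)), \\
	\varDelta_2(t) &= \Lambda \{ g_{L_n}(\hat{X}(\ut)) - g_L(\hat{X}(t)) \}.
\end{align*}
The path $\hat{Y}$ is $O_\alpha(1)$-Lipschitz in time, and $|g_{L_n} - g_L| \leq (1 + 2A)\mathcal{E}_n$.
Hence
\begin{align*}
	|\varDelta(t)| \leq O_\alpha\big( \eta + |\hat{X}(t) - \hat{X}(\ut)| + \mathcal{E}_n \big),
\end{align*}
and the two bounds for fixed samples follow from the second part of Lemma \ref{Lem_Moment}.

We bound $\mathcal{E}_n$ by the usual chaining argument.
Let $\zeta$ be a coordinate of $\nabla L_n - \nabla L$.
If $|x|^2 > b/m$, then $\nabla R(x) \neq 0$, so $\zeta(x) = 0$ by Assumption \ref{Assum_Reg}.
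For $|x|^2 \leq b/m$, put $x^{(j)} = 2^{-j}\lfloor 2^j x \rfloor$ coordinate-wise and write
\begin{align*}
	\zeta(x) = \zeta(x^{(0)}) + \sum_{j \geq 1} \{ \zeta(x^{(j)}) - \zeta(x^{(j-1)}) \}.
\end{align*}
As $x$ varies, the term of index $j \geq 0$ ranges over $O_\alpha(2^{jd})$ random variables.
Each is the mean of $n$ independent centered variables bounded by $O_\alpha(2^{-j})$.
By Hoeffding's lemma, for $p$ such means with summands bounded by $a$, the largest absolute value has expectation at most $a\sqrt{2\log(2p)/n}$ (see \cite[Chapter 2]{BLM}).
Therefore
\begin{align*}
	E[\mathcal{E}_n] \leq O_\alpha\Big( n^{-1/2} \sum_{j \geq 0} 2^{-j}\sqrt{j+1} \Big) = O_\alpha(n^{-1/2}).
\end{align*}
\qed

\subsection{Proof of Proposition \ref{Prop_Gibbs}}

Here $C$ denotes a constant of size $O_{\tilde{\alpha},\gamma}(1)$.
Note that $G$ is $2\tilde{M}$-smooth and $(\tilde{m}/2, \tilde{b} + A^2/(2\tilde{m}))$-dissipative.
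Take the stationary solution $(X, u, v)$ for the data (\ref{EQ_Adam_Data}) and put $(\hat{X}, \hat{u}, \hat{v})(t) = (X, u, v)(\varepsilon^{1/2}t)$.
By Brownian scaling,
\begin{align}
	\label{EQ_Rescaled}
	d\hat{X} = -\Big\{ \frac{\hat{u}}{\sqrt{1 + \hat{v}/\varepsilon}} + \nabla\tilde{R}(\hat{X}) \Big\}\, dt + \sqrt{2/\gamma}\, d\hat{W}.
\end{align}
The drift equals $-\nabla G(\hat{X}) + \varDelta_1$, where
\begin{align*}
	|\varDelta_1| = \Big| \nabla L(\hat{X}) - \frac{\hat{u}}{\sqrt{1 + \hat{v}/\varepsilon}} \Big|
	\leq |\nabla L(\hat{X}) - \hat{u}| + \frac{\sqrt{d}A^3}{2\varepsilon}.
\end{align*}
Since $|\hat{u}| \leq \sqrt{d}A$, Lemma \ref{Lem_Moment} applied to (\ref{EQ_Rescaled}) gives $\|\hat{X}(t)\|_{L^4} \leq C$.
Hence $\|\hat{X}(t) - \hat{X}(t-s)\|_{L^2} \leq C(s + s^{1/2})$ for $0 \leq s \leq t$.
As $\nabla L$ is bounded and Lipschitz, it follows that
\begin{align*}
	\|\nabla L(\hat{X}(t)) - \nabla L(\hat{X}(t-s))\|_{L^2} \leq Cs^{1/2}.
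\end{align*}
With $\omega = c_1\varepsilon^{1/2}$, we have $\hat{u}(t) = e^{-\omega t}\hat{u}(0) + \int_0^t \omega e^{-\omega s}\nabla L(\hat{X}(t-s))\, ds$. Thus
\begin{align*}
	\|\nabla L(\hat{X}(t)) - \hat{u}(t)\|_{L^2} \leq Ce^{-\omega t} + C\omega^{-1/2}.
\end{align*}
By stationarity, the left side does not depend on $t$, so it is at most $C\omega^{-1/2}$.

Now apply Theorem \ref{Thm_General} with $U = G$, $\Y = \{0\}$, $g = 0$, $h = 0$, $\Lambda = K = 1$ and $\gamma$ in place of $\beta$.
Then (\ref{EQ_System}) is the Langevin diffusion for $G$.
The measure $\nu$ is invariant for it, and has a finite fourth moment because $G$ grows quadratically.
Since $\hat{X}(t)$ has law $\mu$, letting $t \to \infty$ gives $|\mu(G) - \nu(G)| \leq C(\omega^{-1/2} + \varepsilon^{-1})$, which is the first bound.

For the second bound, we repeat the entropy argument of \cite{Ragi}.
Integration by parts gives $\int \langle x, \nabla G \rangle\, d\nu = d/\gamma$.
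By dissipativity and $\gamma \geq 2/\tilde{m}$, we get $\int |x|^2 d\nu \leq O_{\tilde{\alpha}}(1)$.
Normal laws maximize differential entropy for a given second moment, so the entropy of $\nu$ satisfies
\begin{align*}
	\gamma\{\nu(G) - \min G\} + \log \int_{\R^d} e^{-\gamma(G(x) - \min G)}\, dx \leq O_{\tilde{\alpha}}(1).
\end{align*}
Since $G(x) - \min G \leq \tilde{M}|x - w^*|^2$, the integral is at least $(\pi/(\gamma\tilde{M}))^{d/2}$.
Hence $\gamma\{\nu(G) - \min G\} \leq O_{\tilde{\alpha}}(\log(\gamma+1))$.
\qed

\subsection{Proof of Proposition \ref{Prop_Example}}

We use the following constants, none of which depends on $\beta$:
\begin{align*}
	\Gamma = \frac{c_1}{\sqrt{c_2(2c_1 - c_2)}}, \quad
	a = \frac{1}{2\sqrt{\varepsilon + 2}}, \quad
	T = \frac{\log(4D^2)}{\min\{c_1, c_2\}}, \quad
	J = (\Gamma + a)T, \quad
	S = \frac{D}{a}.
\end{align*}
Since $J$ grows only logarithmically in $D$, all large $D$ satisfy
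\begin{align}
	\label{EQ_Choice_D}
	J + 4 \leq \frac{D}{4}, \qquad \Gamma(J + 4) + 2(\Gamma + 1)^2 + 1 \leq \frac{aD}{256}.
\end{align}
Fix such a $D$ and let $\beta \geq 8S$.

\step{1} The drift $h$ is bounded independently of $D$.
\medskip

\noindent If $(u(0), v(0)) = (0, 0)$, then the Cauchy--Schwarz inequality gives
\begin{align*}
	u(t)^2 = \Big( c_1\int_0^t e^{-c_1 s} F'(X(t-s))\, ds \Big)^2
	\leq \frac{c_1^2}{2c_1 - c_2} \int_0^t e^{-c_2 s} F'(X(t-s))^2\, ds
	= \Gamma^2 v(t).
\end{align*}
(This observation also appears in \cite[Lemma C.1]{Suzuki}.)
The set $\{u^2 \leq \Gamma^2 v\}$ is closed.
So the Krylov--Bogoliubov construction in Appendix \ref{SEC_General}, started at the origin, yields a stationary solution $(X, Y)$ that stays in this set.
We work with this solution.
It satisfies $|h(Y(t))| \leq \Gamma$, and $X(t)$ has law $\mu$.

\step{2} Unless the noise is large, the process slides down the slope.
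\medskip

\noindent We show that, for every $\delta > 0$,
\begin{align}
	\label{EQ_Slide}
	\sup_{t \leq S} |\sigma W(t)| \leq \delta \ \text{ and } \ \max\{1, X(0)\} + J + 2\delta < D
	\quad \Longrightarrow \quad X(S) \leq 1 + J + 2\delta.
\end{align}
Assume the two conditions on the left.
Suppose that $X$ stays in $[1, D]$ during an interval $[s, t] \subset [0, S]$.
There $F'(X) = 1$ and $R'(X) = 0$, so $u$ and $v$ relax to $1$ at rates $c_1$ and $c_2$.
Since $|u(s)| \leq 2D$ and $v(s) \leq 4D^2$, at all times in $[s + T, t]$ we have
\begin{align*}
	u \geq 1 - \frac{2D + 1}{4D^2} \geq \frac{1}{2}, \qquad v \leq 2,
\end{align*}
and hence $h(Y) \leq -a$.
Before time $s + T$, we have $h(Y) \leq \Gamma$.
Therefore
\begin{align}
	\label{EQ_Excursion}
	X(t) \leq X(s) - a(t - s) + J + 2\delta.
\end{align}
Let $\tau$ be the first time at which $X = D$, and let $t \leq \min\{\tau, S\}$.
If $X(t) > 1$, apply (\ref{EQ_Excursion}) with $s$ the last time before $t$ at which $X = 1$, or with $s = 0$ if there is no such time.
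This gives
\begin{align*}
	X(t) \leq \max\{1, X(0) - at\} + J + 2\delta < D,
\end{align*}
which also holds when $X(t) \leq 1$.
Hence $\tau > S$.
Taking $t = S$ and using $aS = D$ proves (\ref{EQ_Slide}).

\step{3} The interval $I = [D - J - 4, D - J - 3]$ has exponentially small mass.
\medskip

\noindent Since $X(0)$ and $X(S)$ have the same law,
\begin{align}
	\label{EQ_Balance}
	P\big( X(S) \leq D/2 < X(0) \big) = P\big( X(0) \leq D/2 < X(S) \big).
\end{align}
Recall that $P(\sup_{t \leq S} |\sigma W(t)| > \delta) \leq 2e^{-\beta\delta^2/(4S)}$.

First take $\delta = D/8$.
By (\ref{EQ_Choice_D}) and (\ref{EQ_Slide}), if $X(0) \leq D/2$ and $\sup_{t \leq S} |\sigma W(t)| \leq \delta$, then $X(S) \leq D/2$.
So the right side of (\ref{EQ_Balance}) is at most $2e^{-\beta aD/256}$.

Next take $\delta = 1$.
If $X(0) \in I$ and $\sup_{t \leq S} |\sigma W(t)| \leq 1$, then $X(S) \leq J + 3 \leq D/2 < X(0)$, again by (\ref{EQ_Choice_D}) and (\ref{EQ_Slide}).
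The condition on $W$ is independent of $X(0)$ and has probability at least $1 - 2e^{-2} \geq 1/2$.
So the left side of (\ref{EQ_Balance}) is at least $\mu(I)/2$.
We conclude that
\begin{align}
	\label{EQ_Mass_I}
	\mu(I) \leq 4e^{-\beta aD/256}.
\end{align}

\step{4} The density of $\mu$ cannot grow fast enough to the right of $I$.
\medskip

\noindent Let $\bar{h}(x) = E[h(Y(0)) \mid X(0) = x]$, chosen so that $|\bar{h}| \leq \Gamma$.
Let $\psi$ be smooth and compactly supported.
It\^o's formula for a primitive of $\psi$ and stationarity give
\begin{align*}
	\int_{\R} \{ \beta^{-1}\psi' + (\bar{h} - R')\psi \}\, d\mu = 0.
\end{align*}
Thus the distributional derivative of $\mu$ is the locally finite signed measure $\beta(\bar{h} - R')\mu$.
It follows that $\mu$ has a locally bounded density $p$.
Then $p' = \beta(\bar{h} - R')p$ is locally bounded too, so $p$ may be taken locally Lipschitz.
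Solving this linear equation, for $x \in I$ and $y \geq 0$ we obtain
\begin{align*}
	p(D + y)
	= p(x) \exp\Big\{ \beta\int_x^{D+y} (\bar{h} - R') \Big\}
	\leq p(x) \exp\big\{ \beta\Gamma(J + 4 + y) - \beta R(D + y) \big\}.
\end{align*}
Moreover,
\begin{align*}
	R(D + y) = \tfrac{1}{2}\max\{y - 1, 0\}^2
	\geq (\Gamma + 1)(y - 1) - \tfrac{1}{2}(\Gamma + 1)^2
	\geq (\Gamma + 1)y - 2(\Gamma + 1)^2.
\end{align*}
Integrate over $x \in I$, which has length $1$, and over $y \geq 0$.
By (\ref{EQ_Mass_I}), (\ref{EQ_Choice_D}) and $\beta \geq 1$,
\begin{align*}
	\mu([D, \infty))
	\leq \mu(I)\, e^{\beta\{\Gamma(J+4) + 2(\Gamma+1)^2\}} \int_0^\infty e^{-\beta y}\, dy
	\leq 4e^{-\beta}.
\end{align*}
\qed

\end{document}
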